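# Limits of Learned Diffusion Coefficients for Planar Mesh Motion: Corners and Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Haubner, Hellan, Zeinhofer and Kuchta move meshes by solving $-\operatorname{div}(\alpha(|\nabla u|^2)\nabla u)=0$, with a nondecreasing coefficient $\alpha$ given by a neural network. We study how much the choice of the coefficient can achieve in two dimensions.

On a polygon with largest angle $\omega>\pi$, we show that quasi-uniform finite element meshes of small size $h$ first invert at a displacement amplitude of exact order $\Gamma(\alpha)h^{1-\pi/\omega}$. Here a generic smooth displacement is applied with both signs, $\alpha$ is constant near zero and has bounded logarithmic growth rate, and the constants depend on that bound. The exponent is the same as for the harmonic extension. The gain $\Gamma(\alpha)$ is at most $\sqrt{\alpha(1)/\alpha(0)}$, and this is sharp. For the exact solution and unidirectional displacements that peak at the corner, we prove a square root bound with explicit constants, for all amplitudes.

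Moreover, no scalar coefficient, whatever its inputs, rotates a circular body by $90^\circ$ without folding, provided the coefficient and the displacement gradient are continuous up to the body. On annuli of radius ratio at least 2, every smaller angle is attained. For symmetric matrix coefficients on annuli the exact limit is $180^\circ$.

## 1 Introduction

Arbitrary Lagrangian-Eulerian methods for fluid-structure interaction (FSI) require an extension $u$ of a boundary displacement $g$ into the fluid domain $\Omega$. The simulation can continue only while $J=\det(I+\nabla u)$ is positive. The harmonic extension is cheap but folds early, whereas the biharmonic extension is more robust and more expensive [11, 14].

Haubner, Hellan, Zeinhofer and Kuchta [6] propose to learn the coefficient in
$$-\operatorname{div}\big(\bar\alpha(\theta,\xi,u,\nabla u)\nabla u\big)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}$$
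where $\bar\alpha$ is scalar, $\xi$ is the position and $\theta$ collects the weights of a network. Their hybrid PDE-NN operator is the special case
$$-\operatorname{div}\big(\alpha(|\nabla u|^2)\nabla u\big)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{2}$$
with $|\cdot|$ the Frobenius norm. An input convex architecture makes $\alpha$ nondecreasing and thereby (2) well posed. On the benchmark [13], the trained operator survives displacements at which the harmonic extension degenerates at a corner of the elastic flag. We ask how far better training, larger networks or further inputs can push this improvement.

Two failure mechanisms are known for the harmonic extension. Its gradient blows up at re-entrant corners [5], which can destroy bijectivity [11]. It also folds under large rotations, and Shontz and Vavasis [12] computed the critical angle on an annulus. For the $p$-Laplacian, singular solutions in sectors and the resulting growth estimates are given in [1, 7]. These results concern fixed operators. We are not aware of earlier folding thresholds that hold over a whole class of trainable coefficients.

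Our first limit concerns (2) at a corner of angle $\omega>\pi$, for the coefficients specified in section 2.1. Let $\lambda=\pi/\omega$. For generic smooth $g$ on a polygon with largest angle $\omega$, the smallest amplitude $\delta_h$ at which the finite element extension of $\delta g$ or $-\delta g$ degenerates satisfies
$$c\,\Gamma(\alpha)\,h^{1-\lambda}\le\delta_h\le C\,\Gamma(\alpha)\,h^{1-\lambda},\qquad \Gamma(\alpha)\le\sqrt{\alpha(1)/\alpha(0)},$$
on sufficiently fine quasi-uniform meshes (Theorem 5). The constants depend on $\alpha$ only through a bound on its logarithmic growth rate. Hence training changes the prefactor of the harmonic law, but not its exponent. For the exact solution and unidirectional displacements that peak at the corner, Theorem 3 gives a square root bound whose constants do not depend on $\alpha$ at all.

Our second limit concerns the full class (1). If the coefficient and $\nabla u$ are continuous up to a rotating disc, then the extension folds at a quarter turn (Theorem 6). On annuli of radius ratio at least 2 this angle is sharp, and matrix coefficients double it (Theorem 7).

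The corner analysis borrows from fracture mechanics. For scalar $u$, (2) describes anti-plane shear, and solving it in a sector by the hodograph transformation is classical, see Neuber [8] and Rice [10]. Neuber's rule equates the product of stress and strain at a notch with its linear elastic value. Its dependence on the opening angle is studied for a particular material law in [15]. We prove that for stiffening laws a version of the rule holds as an inequality, and this is the source of the square root. The passage to finite elements uses the quasi-norm technique of Barrett and Liu [2], see also [4].

Section 2 treats corners and section 3 treats rotations. In section 4 we apply the corner results to the benchmark. Throughout, we identify $\mathbb R^2$ with $\mathbb C$ and write $(r,\varphi)$ for polar coordinates.

## 2 Limit 1: Re-entrant Corners

### 2.1 Admissible coefficients

We normalize $\alpha(0)=1$ and use two assumptions.

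**(A)** $\alpha\in C^1([0,\infty))$, and $0\le 2s\alpha'(s)\le(p-2)\alpha(s)$ for some $p\ge2$.

**(B)** $\alpha=1$ on $[0,q_0^2]$ for some $q_0\in(0,1]$.

**Remark 1.** The coefficient in [6] is $1+(s-\eta_1)_{+,\epsilon}\widetilde\Lambda'(s)+(s-\eta_2)_{+,\epsilon}$. Here $(\cdot)_{+,\epsilon}$ is a smoothed ramp and $\widetilde\Lambda$ is a softplus network with nonnegative weights. Every pre-activation is constant or grows linearly, so $\widetilde\Lambda'$ is bounded and $\widetilde\Lambda''$ decays exponentially. For a ramp with bounded slope, (A) therefore holds for all weights, with $p$ depending on them. Assumption (B) holds if the ramp vanishes below $-\eta_1/2$. It expresses the design goal of [6] that small deformations are extended harmonically.

For vectors or matrices $P$ and for $q>0$, let
$$W(P)=\tfrac12\int_0^{|P|^2}\alpha(s)\,ds,\qquad \sigma(P)=\alpha(|P|^2)P,$$
$$\mathcal E(q)=q^2\alpha(q^2),\qquad n(q)=1+\frac{2q^2\alpha'(q^2)}{\alpha(q^2)}.$$
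By the solution of (2) we mean the unique minimizer of $\int_\Omega W(\nabla u)$ among $H^1$ functions with trace $g$. Assumption (A) gives
$$1\le n\le p-1,\qquad \alpha(t^2s)\le t^{p-2}\alpha(s)\ \ (t\ge1),\qquad \mathcal E(|P|)\le pW(P). \tag{3}$$

The eigenvalues of $D^2W(P)$ lie between $\alpha(|P|^2)$ and $(p-1)\alpha(|P|^2)$. On a quarter of the segment from $P'$ to $P$, the norm is at least $\frac12\max(|P|,|P'|)$. Thus Taylor's formula and (3) show that
$$\mathcal B(P,P'):=W(P)-W(P')-\sigma(P'):(P-P')$$
is comparable, with constants depending only on $p$, to
$$\mathcal D(P,P'):=\max\{\alpha(|P|^2),\alpha(|P'|^2)\}\,|P-P'|^2. \tag{4}$$

### 2.2 The corner solution

Let $S=\{r>0,\ |\varphi|<\omega/2\}$ with $\pi<\omega<2\pi$. We set
$$\lambda=\frac\pi\omega,\qquad m=\frac{\lambda}{1-\lambda}>1,\qquad \gamma=\frac1{(p-1)(m+1)},$$
and note that $m+1=1/(1-\lambda)$.

**Lemma 1.** *Let (A) hold. There are a decreasing bijection $Q$ of $(0,\infty)$ and a function $v\in C(\bar S)\cap C^2(\bar S\setminus\{0\})$ with $v=0$ on $\partial S$ such that*
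$$\tfrac12 rQ(r)\cos\lambda\varphi\le v\le 2rQ(r),\qquad |\nabla v|\le Q(r),\qquad |\nabla^2v|\le C(p,\omega)\frac{Q(r)}r. \tag{5}$$
*For $r\le r'$,*
$$\Big(\frac{r'}r\Big)^{\gamma}\le\frac{Q(r)}{Q(r')}\le\frac{r'}r, \tag{6}$$
$$\frac12\Big(\frac{r'}r\Big)^{2(1-\lambda)}\le\frac{\mathcal E(Q(r))}{\mathcal E(Q(r'))}\le(m+1)\frac{r'}r. \tag{7}$$
*Moreover, $v$ has finite energy on bounded sets, and*
$$\int_S\sigma(\nabla v)\cdot\nabla\eta=0 \tag{8}$$
*for every bounded $\eta\in H^1(\mathbb R^2)$ of finite energy and bounded support that vanishes outside $S$. The same holds for $Kv(\cdot/K)$ and $Q(\cdot/K)$, for every $K>0$.*

*Proof. Step 1: an ODE.* Consider
$$qA'=-nF,\qquad qB'=-G,\qquad\text{where } F=A+mB,\quad G=mA+B. \tag{9}$$
The ratio $y=A/B$ must solve $qy'=y(my+1)-n(y+m)$. The right-hand side is nonpositive at $y=1$. At $y=p-1$ it is at least $(p-1)(m-1)(p-2)\ge0$. Hence $[1,p-1]$ is invariant for decreasing $q$.

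Solving backwards from $y(q_j)=1$ with $q_j\to\infty$ and applying the Arzelà–Ascoli theorem, we obtain a solution on $(0,\infty)$ with values in $[1,p-1]$. Then $qB'=-(my+1)B$ and $A=yB$ define a solution of (9) with
$$0<B\le A\le(p-1)B,\qquad 1\le-\frac{qA'}A\le\frac1\gamma,\qquad -\frac{qB'}B\ge m+1.$$
Both $A$ and $B$ decrease from $\infty$ to $0$. We put $Q=A^{-1}$, which satisfies (6).

*Step 2: the hodograph map.* For $|\tau|\le\pi/(2m)$, abbreviate $\mathsf c=\cos m\tau$ and $\mathsf s=\sin m\tau$, and let
$$X(q,\tau)=e^{i\tau}(A\mathsf c+iB\mathsf s).$$
By (9),
$$q\,\partial_qX=-e^{i\tau}(nF\mathsf c+iG\mathsf s),\qquad \partial_\tau X=e^{i\tau}(-G\mathsf s+iF\mathsf c). \tag{10}$$
The determinant of these two vectors has modulus $nF^2\mathsf c^2+G^2\mathsf s^2\ge A^2$.

We have $B\le|X|\le A$ and $\arg X=\tau+\tau'$, where $\tau'=\arg(A\mathsf c+iB\mathsf s)$. Since $\pi/(2m)+\pi/2=\omega/2$, the open strip is mapped into $S$, and its edges are mapped bijectively onto the sides of $S$. So $X$ is a proper local diffeomorphism from the open strip to the simply connected set $S$, and therefore a diffeomorphism.

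Define $v$ and $\tilde v$ by $v(X)=qG\mathsf c/m$ and $\tilde v(X)=q\alpha(q^2)F\mathsf s/m$. From $qF'=-nF-mG$ and $qG'=-mnF-G$ we get
$$q\partial_q[v(X)]=-qnF\mathsf c,\qquad \partial_\tau[v(X)]=-qG\mathsf s,$$
$$q\partial_q[\tilde v(X)]=-q\alpha G\mathsf s,\qquad \partial_\tau[\tilde v(X)]=q\alpha F\mathsf c.$$
Comparison with (10) shows that $\nabla v(X)=qe^{i\tau}$ and $\nabla\tilde v=i\sigma(\nabla v)$. Hence $\sigma(\nabla v)$ is divergence free in $S$.

*Step 3: pointwise bounds.* From $(qB)'=-mA$ we obtain
$$qB(q)\ge m\int_q^{2q}A\ge qA(2q).$$
Thus $A(2q)\le r\le A(q)$ at the point $X(q,\tau)$, that is, $\frac12Q(r)\le q\le Q(r)$.

Next, $qA\mathsf c\le v\le2qA\mathsf c$ and $A\mathsf c=r\cos\tau'$. As $B\le A$, the angle $\tau'$ lies between $0$ and $m\tau$, so $|\tau'|\le\lambda|\varphi|$. This proves the bounds on $v$ and $\nabla v$.

The inverse of the matrix in (10) is bounded by $C/A\le C/r$, which gives the bound on $\nabla^2v$. Continuity at $0$ follows from $qA\le(p-1)qB\to0$ as $q\to\infty$.

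*Step 4: two monotone quantities.* Let
$$M_1=\mathcal E^{(m+1)/2}(A+B),\qquad M_2=\alpha(q^2)\,q^{m+1}F.$$
Using (9) and $q\mathcal E'=(n+1)\mathcal E$, we compute
$$\begin{aligned} qM_1'&=\tfrac12(m-1)(n-1)\,\mathcal E^{(m+1)/2}(A-B)\ge0,\\ qM_2'&=-m(m-1)\,\alpha(q^2)\,q^{m+1}(A-B)\le0.\end{aligned} \tag{11}$$
The first inequality, together with $A\le A+B\le2A$ and $2(1-\lambda)<1$, gives the lower bound in (7). By the second, $\mathcal EF=q^{1-m}M_2$ is nonincreasing. With $A\le F\le(m+1)A$, this gives the upper bound.

In particular, $\mathcal E(|\nabla v|)=O(1/r)$ and $|\sigma(\nabla v)|=o(1/r)$ as $r\to0$. The first estimate gives finite energy. The integrand in (8) is integrable by (3) and $|\sigma(P)||P'|\le\mathcal E(|P|)+\mathcal E(|P'|)$. Cutting $\eta$ off near the vertex and using the second estimate yields (8). Finally, the rescaling corresponds to multiplying $(A,B)$ by $K$. ∎

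The pair $(A,B)$ is unique up to this factor. Indeed, for two such pairs, $\mathcal E\cdot(A\tilde B-\tilde AB)$ is constant by (9) and tends to zero as $q\to\infty$.

We now compare $v$ with the harmonic corner singularity $\ell=\lambda^{-1}r^\lambda\cos\lambda\varphi$.

**Lemma 2.** *Let (A) and (B) hold, and put $\kappa=\alpha(1)$. The scaling of $v$ can be chosen such that*
$$|v-\ell|+r|\nabla(v-\ell)|\le C_\alpha r^{-\lambda}\quad\text{for large }r. \tag{12}$$
*With this scaling, the gain $\Gamma(\alpha):=A(1)^{-(1-\lambda)}$ satisfies*
$$\tfrac23\,\kappa^{1-\lambda}\le\Gamma(\alpha)\le\sqrt\kappa. \tag{13}$$
*For each $\kappa\ge1$, the supremum of $\Gamma(\alpha)$ over all $\alpha$ with $\alpha(1)=\kappa$ that satisfy (B) and (A) with $p=3$ equals $\sqrt\kappa$.*

*Proof.* For $q\le q_0$ we have $n=1$. After scaling, (9) gives
$$A=q^{-m-1}+a_0q^{m-1},\qquad B=q^{-m-1}-a_0q^{m-1}$$
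with a constant $a_0$. With $\zeta=qe^{-i\tau}=\overline{\nabla v}$, this reads $X=\zeta^{-m-1}(1+a_0\zeta^{2m})$. Hence $\zeta=X^{\lambda-1}(1+O(r^{-2\lambda}))$ as $r\to\infty$. Since $\overline{\nabla\ell}=X^{\lambda-1}$, the gradient bound in (12) follows. Integration along circular arcs gives the bound on $v-\ell$.

As $q\to0$, we have $M_1\to2$ and $M_2\to m+1$. By (11), therefore,
$$\kappa^{-(m+1)/2}\le A(1)\le(m+1)/\kappa.$$
This implies (13), because $(m+1)^{1/(m+1)}<3/2$.

Finally, $A-B\le\frac{p-2}2(A+B)$, so $qM_1'/M_1\le\frac14(m-1)(p-2)(n-1)$. Since $\int_0^1(n-1)\,dq/q=\log\kappa$ and $A\le\frac{p-1}2(A+B)$, we obtain
$$\Gamma(\alpha)\ge(p-1)^{-1}\kappa^{1/2-(p-2)/4}.$$
For every $p>2$ there is a continuous $n$ with values in $[1,p-1]$ that equals $1$ near $0$ and has the required integral. It defines an admissible $\alpha$. Letting $p\to2$ completes the proof. ∎

On the bisector, $M_1\ge2$ gives $|\sigma(\nabla v)||\nabla v|\ge|\nabla\ell|^2$. This is the inequality form of Neuber's rule mentioned in the introduction.

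### 2.3 The exact extension

**Theorem 3.** *Let (A) hold. Let $\Omega$ be a bounded Lipschitz domain of diameter $d$ that coincides with $S$ near $0$. Let $b=e^{i\varphi_0}\in S$ and $g=fb$, where $f$ is a real Lipschitz function such that, for some $\delta>0$,*
$$f\le f(0)\ \text{ on }\partial\Omega,\qquad f\le f(0)-\delta\ \text{ on }\partial\Omega\cap S.$$
*Put $q_*=2/\cos\lambda\varphi_0$, and let $u$ solve (2).*

1. *Every neighborhood of $0$ contains a set of positive measure on which $\det(I+\nabla u)<0$.*
2. *Let $T\subset\bar\Omega\cap\bar S$ be a triangle of diameter $h$ with a vertex at $0$, whose angle at $0$ contains the direction $b$. Moving the vertices by $u$ reverses the orientation of $T$ whenever*
$$\delta\ge3q_*\sqrt{\alpha(q_*^2)}\;d^{\lambda}h^{1-\lambda}.$$

*Proof.* Projecting the values of $u$ onto $\mathbb Rb$ does not increase the energy. By uniqueness, $u=(f(0)-w)b$, where $w$ is the scalar minimizer with trace $f(0)-f\ge0$. Thus $\det(I+\nabla u)=1-\partial_bw$.

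By truncation, $w$ satisfies the maximum and minimum principles on subdomains. In particular $w\ge0$, and $w\in C(\bar\Omega)$ by Lebesgue's oscillation lemma. For the networks of [6], continuity also follows from $w\in W^{1,4}$.

Scale the solution of Lemma 1 such that $2dQ(d)=\delta$, and extend it by zero outside $S$. By (5) and (6), $v\le\delta$ on $\bar\Omega$, so $v\le w$ on $\partial\Omega$. The function $\eta=(v-w)_+$ is admissible in (8). Comparing $w$ with $w+\eta$ gives
$$0\ge\int_{\{v>w\}}\big(W(\nabla w)-W(\nabla v)\big)=\int_{\{v>w\}}\mathcal B(\nabla w,\nabla v).$$
Hence $\nabla\eta=0$, and so $w\ge v$.

By (5), $w(rb)/r\ge Q(r)/q_*\to\infty$ as $r\to0$. Since $w$ is continuous and $w(0)=0$, the inequality $\partial_bw\le1$ cannot hold almost everywhere near $0$. This proves the first claim.

For the second claim, (7) and $\mathcal E(Q(d))\ge Q(d)^2$ give
$$\mathcal E(Q(h))\ge\frac{\delta^2}{8d^{2\lambda}h^{2(1-\lambda)}}\ge\tfrac98\,\mathcal E(q_*),$$
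so $Q(h)>q_*$. Let $\xi_j=r_je^{i\varphi_j}$, $j=1,2$, be the other vertices of $T$, and write $b=\mu_1\xi_1+\mu_2\xi_2$ with $\mu_j\ge0$.

The function $r\cos\lambda\varphi$ is positively homogeneous. Its Hessian has the eigenvalues $0$ and $(1-\lambda^2)r^{-1}\cos\lambda\varphi\ge0$. It is therefore subadditive on the angle of $T$. The affine interpolant $w_T$ of $w$ thus satisfies
$$\partial_bw_T=\sum_j\mu_jw(\xi_j)\ge\tfrac12Q(h)\sum_j\mu_jr_j\cos\lambda\varphi_j\ge\tfrac12Q(h)\cos\lambda\varphi_0>1.$$
So the Jacobian $1-\partial_bw_T$ of the moved triangle is negative. ∎

### 2.4 The finite element extension

We now allow vector-valued data and consider the discrete solution itself. Assume (A) and (B). Let $\Omega$ be a bounded Lipschitz polygon, possibly with holes, and let $g\in W^{2,\infty}(\Omega)^2$.

We use continuous Lagrange elements of degree $k\ge1$ on a shape-regular, quasi-uniform family of triangulations, with nodal interpolation $I_h$. Let $u_h$ minimize $\int_\Omega W(\nabla u_h)$ subject to $u_h=\delta I_hg$ on $\partial\Omega$. The solution for $-\delta g$ is $-u_h$.

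By the theory of the Laplacian on polygons [5, Section 4.4], the harmonic extension of $g$ has the form
$$z=z_0+\sum_j\chi_j\ell_jc_j,\qquad z_0\in W^{2,\nu}(\Omega)^2\subset H^2\cap W^{1,\infty}, \tag{14}$$
for some $\nu>2$. The sum runs over the re-entrant corners $\xi_j$, with angles $\omega_j$. Here $c_j\in\mathbb R^2$, $\ell_j$ is the function $\ell$ in local coordinates, and the $\chi_j$ are smooth radial cutoffs with disjoint supports in which $\Omega$ is a sector.

We discard the corners with $c_j=0$ and assume that some corner remains. We number them such that $\omega:=\omega_1$ is the largest remaining angle and $|c_1|$ is maximal among the corners with this angle. The quantities $\lambda$, $m$, $\Gamma$ refer to $\omega$.

The condition $c_j\ne0$ is generic, since $c_j$ is a bounded linear function of $g$ that does not vanish identically. Indeed, a positive harmonic function that vanishes on both sides near $\xi_j$ dominates a multiple of $\ell_j$ there, so it is not Lipschitz.

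In this subsection, $c$ and $C$ depend only on $\Omega$, $g$, $k$, $p$ and the mesh family. The constants $C_\alpha$ and $\delta_0$ may also depend on $\alpha$. We assume $h\le h_0(\Omega)$, so that no triangle meets the supports of two cutoffs.

Let $v_j$ be the solution of Lemma 2 for the angle $\omega_j$. With $K_j=(\delta|c_j|)^{1/(1-\lambda_j)}$, we define in local coordinates
$$v^j=K_j\,v_j(\cdot/K_j)\,\frac{c_j}{|c_j|},\qquad U=\delta z_0+\sum_j\chi_jv^j.$$
Then $U=\delta g$ on $\partial\Omega$. Let $Q_j$ be the profile of $K_jv_j(\cdot/K_j)$, and put $r_j=|\xi-\xi_j|$. The equation $Q_1(\rho)=1$ defines the length
$$\rho=\big(\delta|c_1|/\Gamma(\alpha)\big)^{1/(1-\lambda)},\qquad\text{and we set } t=\rho/h.$$

Corners with smaller angles have $K_j=o(K_1)$ as $\delta\to0$. Hence, for small $\delta$, we have $K_j\le K_1\le C_\alpha\rho$ and $Q_j(\rho)\le1$ for all $j$. Let $\gamma<\frac12$ now denote the smallest of the exponents in (6). Then (6) and (7) give
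$$Q_j(r)\le(\rho/r)^\gamma\ \ (r\ge\rho),\qquad \mathcal E(Q_j(r))\le C\kappa\big(\rho/r+(\rho/r)^{2\gamma}\big)\ \ (r>0). \tag{15}$$

**Lemma 4.** *There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $h\le h_0$,*
$$\int_\Omega\mathcal D(\nabla u_h,\nabla U)\le C\kappa h^2\,(t+t^{2\gamma})+C_\alpha\delta^2(h^2+\rho^2). \tag{16}$$

*Proof. Step 1: interpolation.* By (5), $Z_j=\chi_jv^j$ satisfies
$$r_j^{-1}|Z_j|+|\nabla Z_j|+r_j|\nabla^2Z_j|\le CQ_j(r_j).$$
On triangles at distance at least $h$ from $\xi_j$, we use the $W^{2,\infty}$ interpolation estimate. On the others we use $|\nabla I_hZ_j|\le Ch^{-1}\max_T|Z_j|\le CQ_j(2h)$. With (6), this yields
$$|\nabla(Z_j-I_hZ_j)|\le CQ_j(r_j)\min(1,h/r_j). \tag{17}$$
Moreover, $\|\nabla I_hz_0\|_{L^\infty}\le C$ and $\|\nabla(z_0-I_hz_0)\|_{L^2}\le Ch$. In particular,
$$|\nabla U|+|\nabla I_hU|\le C\delta+C\sum_jQ_j(r_j). \tag{18}$$

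Let $\Omega_j=\Omega\cap\{r_j<L\rho\}$. By (15), we can fix $L=L(\alpha)\ge1$ and then $\delta_0$ such that $\chi_j=1$ on $\Omega_j$ and the right-hand side of (18), with $C\ge1$, is at most $q_0$ outside $\bigcup_j\Omega_j$.

Consider the weight $a=\max\{\alpha(|\nabla U|^2),\alpha(|\nabla I_hU|^2)\}$. It equals $1$ outside $\bigcup_j\Omega_j$. On $\Omega_j$, both gradients are at most $q_0+CQ_j(r_j)$, so $a\le C\alpha(Q_j(r_j)^2)$ by (3) and (B). Since $\alpha(q^2)\le\kappa+\mathcal E(q)$, (15) gives $\int_{\Omega_j}a\le C_\alpha\rho^2$.

Combining these bounds with (17) and (15), we obtain
$$\begin{aligned} Y^2:=\int_\Omega\mathcal D(\nabla I_hU,\nabla U)&\le C\sum_j\int_0^\infty\mathcal E(Q_j(r))\min(1,h/r)^2\,r\,dr+C_\alpha\delta^2(h^2+\rho^2)\\ &\le C\kappa h^2(t+t^{2\gamma})+C_\alpha\delta^2(h^2+\rho^2).\end{aligned}$$

*Step 2: residual.* Let $\eta$ be a Lipschitz vector field that vanishes on $\partial\Omega$. Put
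$$N(P)=\sigma(P)-P,\qquad d_j=v^j-\delta\ell_jc_j,$$
so that $U=\delta z+\sum_j\chi_jd_j$. The field $N(\nabla v^j)$ vanishes for $r_j\ge L\rho$, and $N(\nabla U)$ vanishes outside $\bigcup_j\Omega_j$.

We test the equations for $v^j$ and $\ell_j$ with $\chi_j\eta$, and the equation for $z$ with $\eta$. This gives
$$\begin{aligned}\int_\Omega\sigma(\nabla U):\nabla\eta={}&\sum_j\int_{\Omega_j}\big(N(\nabla U)-N(\nabla v^j)\big):\nabla\eta\\ &+\sum_j\int_\Omega\big((d_j\otimes\nabla\chi_j):\nabla\eta-\nabla d_j:(\eta\otimes\nabla\chi_j)\big).\end{aligned}$$

On $\Omega_j$, the difference $\nabla U-\nabla v^j=\delta\nabla z_0$ has norm at most $q_0$ for small $\delta$. By (3) and (B),
$$|N(\nabla U)-N(\nabla v^j)|\le C\delta\,\alpha(|\nabla U|^2).$$
On the support of $\nabla\chi_j$, (12) gives
$$|d_j|+|\nabla d_j|\le C_\alpha K_j^{1+\lambda_j}\le C_\alpha\delta\rho,$$
because $K_j^{\lambda_j}=(\delta|c_j|)^{m_j}$ with $m_j>1$. The Cauchy–Schwarz and Poincaré inequalities now yield
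$$\Big|\int_\Omega\sigma(\nabla U):\nabla\eta\Big|\le C_\alpha\delta\rho\,\Big(\int_\Omega\alpha(|\nabla U|^2)|\nabla\eta|^2\Big)^{1/2}.$$

*Step 3: minimality.* Since $I_hU$ is a competitor for $u_h$,
$$\int_\Omega\mathcal B(\nabla u_h,\nabla U)\le\int_\Omega\mathcal B(\nabla I_hU,\nabla U)+\int_\Omega\sigma(\nabla U):\nabla(I_hU-u_h).$$
Let $Y_h^2$ denote the left-hand side of (16). By (4) and Step 2,
$$cY_h^2\le CY^2+C_\alpha\delta\rho\,(Y_h+Y).$$
Young's inequality and Step 1 prove (16). ∎

**Theorem 5.** *In the setting of this subsection, there are $c,C>0$, depending on $\alpha$ only through $p$, and $\delta_0=\delta_0(\alpha)>0$ such that the following holds for $0<\delta\le\delta_0$ and $h\le h_0$.*

1. *If $\delta\le c\,\Gamma(\alpha)h^{1-\lambda}$, then both maps $\mathrm{id}\pm u_h$ are bi-Lipschitz with positive Jacobian.*
2. *If $\delta\ge C\,\Gamma(\alpha)h^{1-\lambda}$, then one of them has negative Jacobian on a set of area at least $c\rho^2$ within distance $\rho$ of $\xi_1$. The sign for which this happens can be chosen depending only on $\Omega$ and $g$.*

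*Proof.* The two hypotheses say that $t$ is small, respectively large.

*First claim.* Fix $\mu\in(0,\frac12]$, depending on $\Omega$, such that $\|\nabla u_h\|_{L^\infty}\le\mu$ makes $u_h$ Lipschitz with constant $\frac12$. It suffices to prove this gradient bound.

Suppose it fails on a triangle. As $\nabla u_h$ is a polynomial of bounded degree there, Markov's inequality gives $|\nabla u_h|\ge\mu/2$ on a set of area at least $ch^2$. By (18) and (15), for small $\delta$ we have $|\nabla U|\le\mu/4$ outside discs of radius $C\rho=Cth$ around the corners. For small $t$, these discs cover at most half of that set.

On the rest, (3) gives $\mathcal D(\nabla u_h,\nabla U)\ge\alpha(\mu^2/4)\mu^2/16\ge c\kappa$. Lemma 4 then implies
$$c\kappa h^2\le C\kappa h^2t^{2\gamma}+C_\alpha\delta^2h^2.$$
This is false for $t\le c$ and $\delta\le\delta_0$.

*Second claim.* Let $\hat c=c_1/|c_1|$, expressed in the local coordinates at $\xi_1$. We choose a sign, a number $c_0\in(0,1]$ and an interval $\mathcal I\subset(-\frac\pi{2m},\frac\pi{2m})$ such that $\pm\hat c\cdot e^{i\tau}\le-c_0$ on $\mathcal I$. With $q_1=3/c_0$, let
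$$\mathcal R=K_1X\big([q_1,2q_1]\times\mathcal I\big).$$
This set lies within distance $K_1A(1)=\rho$ of the corner. The Jacobian of $X$ has modulus at least $A^2/q$, so (6) gives
$$|\mathcal R|\ge cK_1^2A(2q_1)^2\ge c\rho^2.$$

On $\mathcal R$,
$$\det(I\pm\nabla v^1)=1\pm q\,\hat c\cdot e^{i\tau}\le-2.$$
For small $\delta$, it follows that $\det(I\pm\nabla U)\le-1$ and $1\le|\nabla U|\le C$ there. At each point of $\mathcal R$ with $\det(I\pm\nabla u_h)\ge0$, we thus have $|\nabla(u_h-U)|\ge c$ and $\mathcal D(\nabla u_h,\nabla U)\ge c\kappa$.

By Lemma 4, for $t\ge1$ these points have area at most $(C/t+C_\alpha\delta^2)\rho^2$. For $t\ge C$ and $\delta\le\delta_0$, this is less than $|\mathcal R|/2$. ∎

**Remark 2.** Once $h$ is so small that $C\Gamma(\alpha)h^{1-\lambda}\le\delta_0$, Theorem 5 gives the two-sided bound on $\delta_h$ from the introduction. The harmonic extension has $\Gamma=1$. The failure is caused by the operator and not by the data, since $\mathrm{id}\pm\delta I_hg$ is bi-Lipschitz for all $\delta\le c$, independently of $h$.

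## 3 Limit 2: Rigid Rotations

Theorems 3 and 5 use that $\alpha$ depends only on $|\nabla u|$. We now drop this restriction.

Let $\Omega$ be obtained from a bounded Lipschitz domain by removing the closed unit disc from its interior, and let $\mathbb S$ be the unit circle. For $\beta\in(0,\pi]$ we prescribe
$$g=(e^{i\beta}-1)\xi\ \text{ on }\mathbb S,\qquad g=0\ \text{ on }\partial\Omega\setminus\mathbb S.$$
Any solution of (1) solves $\operatorname{div}(a\nabla u)=0$ with $a(\xi)=\bar\alpha(\theta,\xi,u(\xi),\nabla u(\xi))$. It therefore suffices to consider arbitrary coefficient fields $a$. This also covers coefficients that depend on the whole of $g$ or on earlier time steps.

### 3.1 The quarter turn

**Theorem 6.** *Let $a$ be measurable and bounded between positive constants. Let $u\in H^1(\Omega)^2$ solve $\operatorname{div}(a\nabla u)=0$ with the data above. Assume that, near $\mathbb S$, both $a$ and $\nabla u$ are continuous up to $\mathbb S$. Then*
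$$\int_{\mathbb S}a\,\det(I+\nabla u)=\cos\beta\int_{\mathbb S}a-\frac12\int_\Omega a|\nabla u|^2. \tag{19}$$
*In particular, for $\beta\ge\pi/2$ the Jacobian is negative on a nonempty open subset of $\Omega$.*

*Proof.* The complex-valued function $w=u/(e^{i\beta}-1)$ solves the same equation and equals $e^{i\varphi}$ on $\mathbb S$. On $\mathbb S$, the map $\mathrm{id}+u$ has angular derivative $ie^{i(\varphi+\beta)}$ and radial derivative $e^{i\varphi}+(e^{i\beta}-1)\partial_rw$. Hence
$$J=\cos\beta+\operatorname{Re}\big((1-e^{-i\beta})\,e^{-i\varphi}\partial_rw\big)\quad\text{on }\mathbb S. \tag{20}$$

We test the equation with $\min(1,(r-1)/\epsilon)\,\bar w$ and let $\epsilon\to0$. This gives
$$\int_{\mathbb S}a\,e^{-i\varphi}\partial_rw=-\int_\Omega a|\nabla w|^2,$$
which is real. Multiplying (20) by $a$, integrating, and using $|\nabla u|^2=2(1-\cos\beta)|\nabla w|^2$ proves (19).

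For $\beta\ge\pi/2$, the right-hand side of (19) is negative. So $J<0$ at some point of $\mathbb S$, and by continuity near it. ∎

By Schauder estimates, the continuity assumption holds whenever $a$ is Hölder continuous near $\mathbb S$.

**Remark 3.** The biharmonic extension used as training target in [6] satisfies $\partial_ru=0$ on $\mathbb S$. By (20), it has $J=\cos\beta$ there. It therefore cannot reach a quarter turn either.

### 3.2 Sharpness and matrix coefficients

**Theorem 7.** *Let $\Omega=\{1<r<R\}$.*

1. *If $R\ge2$ and $\beta<\pi/2$, there is a smooth positive radial coefficient $a$ for which $\mathrm{id}+u$ is an orientation-preserving diffeomorphism of $\bar\Omega$.*
2. *If $R>1$ and $\beta<\pi$, there is a smooth symmetric positive definite matrix field $M$ such that, for the solution of $\operatorname{div}(M\nabla u_j)=0$, $j=1,2$, the map $\mathrm{id}+u$ is an area-preserving diffeomorphism of $\bar\Omega$.*
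3. *If $\beta=\pi$, then $J\le-1$ on $\mathbb S$ for every bounded, uniformly elliptic $M$ for which $\nabla u$ is continuous up to $\mathbb S$.*

*Proof. First claim.* We prescribe the solution and solve for the coefficient, as in the theory of realizable fields [3]. Let $\psi$ be smooth on $[1,R]$ with $\psi(1)=1$, $\psi(R)=0$ and $\psi'<0$. The coefficient
$$a(r)=\frac1{r|\psi'(r)|}\exp\int_1^r\frac{\psi(s)}{s^2\psi'(s)}\,ds$$
satisfies $(ra\psi')'=a\psi/r$. Hence $u=(e^{i\beta}-1)\psi(r)e^{i\varphi}$ is the corresponding solution.

We have $\mathrm{id}+u=\Phi(r)e^{i\varphi}$, where
$$|\Phi|^2=r^2\cos\beta+(1-\cos\beta)H,\qquad H=(r-\psi)^2+\psi^2.$$
Since $|\Phi(1)|=1$ and $|\Phi(R)|=R$, it suffices to achieve $(|\Phi|^2)'>0$.

Put $l=R-1\ge1$ and $x=(r-1)/l$. For $\psi=1-x^3$,
$$\tfrac12H'=lx-\frac{3x^2}l+4x^3+\frac{6x^5}l\ge x(1-3x+4x^2)\ge0,$$
so $(|\Phi|^2)'\ge2\cos\beta>0$. Positivity persists for $\psi=(1-\epsilon)(1-x^3)+\epsilon(1-x)$ with small $\epsilon>0$, and this profile has $\psi'<0$.

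*Second claim.* Let $\psi=(R^2/r-r)/(R^2-1)$, so that $\psi e^{i\varphi}$ is harmonic. Define
$$\nu(r)=2\arcsin\big(\psi(r)\sin(\beta/2)/r\big).$$
This function is smooth because $\beta<\pi$, and $\nu(1)=\beta$, $\nu(R)=0$. The map $\xi\mapsto e^{i\nu(r)}\xi$ is an area-preserving diffeomorphism with displacement
$$u=2i\sin(\beta/2)\,\psi(r)\,e^{i(\varphi+\nu/2)}.$$
So $u$ is a harmonic function composed with the area-preserving diffeomorphism $\Theta(\xi)=e^{i\nu(r)/2}\xi$. By a change of variables, it solves the equation with $M=(D\Theta^\top D\Theta)^{-1}$.

*Third claim.* The maximum principle for the real projections of $w$ gives $|w|\le1$. Thus $\operatorname{Re}(e^{-i\varphi}\partial_rw)=\partial_r|w|\le0$ on $\mathbb S$, and (20) yields $J\le-1$. ∎

For $R=2$, the harmonic extension folds at $\arccos(5/8)\approx51^\circ$ [12]. On this annulus, the exact limits are therefore about $51^\circ$ for a constant coefficient, $90^\circ$ for scalar coefficients and $180^\circ$ for symmetric matrix coefficients.

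## 4 FSI Example

In the benchmark [13], an elastic flag is attached to a fixed cylinder in a channel. At the upper corner $(0.6,0.21)$ of the flag we have $\omega=3\pi/2$ and $\lambda=2/3$. The whole flag lies in the closed quadrant complementary to $S$.

Consider a vertical Lipschitz displacement of the flag that attains its maximum $\delta>0$ at this corner, with the cylinder and the channel at rest. Theorem 3 applies with $|\varphi_0|=\pi/4$ and $q_*=4/\sqrt3$. For every coefficient satisfying (A) and every $\delta>0$, the exact extension folds at the corner. It reverses the mesh triangle directly above the corner, of diameter $h$, as soon as
$$\delta\ge7\sqrt{\alpha(16/3)}\;d^{2/3}h^{1/3}.$$
Suppose the network is retrained for each mesh. To sustain a fixed displacement with the nodal values of the exact extension, it must then produce values $\alpha(16/3)$ that grow at least like $h^{-2/3}$.

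For Theorem 5, we replace the cylinder by a fixed polygon whose corners are milder than those of the flag, and take $g\in W^{2,\infty}$ of the above form. Comparing the harmonic extension with a multiple of $\ell$, as in the proof of Theorem 3, shows that the singular coefficient at the corner is nonzero. Under (A) and (B), the critical amplitude of the finite element extension on fine quasi-uniform meshes is thus of exact order $\Gamma(\alpha)h^{1/3}$. This includes the quadratic elements used in [6].

These bounds do not contradict the computations in [6], which use a fixed mesh. They show that the improvement observed there does not persist under refinement.

## 5 Conclusion

We identified two limits for learned scalar diffusion in the plane. At re-entrant corners, the coefficients of section 2.1 obey the same mesh size law as the harmonic extension, and their gain is bounded sharply by the square root of their contrast. For a rotating disc, further network inputs cannot overcome the quarter turn under the continuity assumption of Theorem 6, whereas a matrix-valued coefficient can.

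We did not remove the dependence on $p$ from the constants of Theorem 5, nor the continuity assumption from Theorem 6. The incremental strategies and the network-corrected harmonic extension of [6] are not covered. Neither is the three-dimensional case, where edges may be accessible through the same comparison arguments that are used for $p$-harmonic functions in extended sectors [9].
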